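# A Telescoping Proof for Greedy Restart Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter, Golovin, and Smith showed that a greedy rule yields a restart schedule whose expected cost on a set of problem instances is at most 4 times optimal. We prove this theorem with one union bound and one telescoping sum. The proof covers the capped cost of the original statement without a case distinction, and a change of scale gives the factor $4\alpha$ for geometrically spaced thresholds. We also show that the factor 4 is tight, even against a schedule that never restarts.

## Introduction

Restarts can greatly shorten the expected running time of a Las Vegas algorithm (Luby, Sinclair, & Zuckerman 1993; Gomes, Selman, & Kautz 1998). When one schedule must serve many instances, a natural rule is to give each run the length that solves the most remaining instances per unit of time, in expectation.

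Streeter, Golovin, & Smith (2007, Theorem 3) proved that this rule is a 4-approximation. We regard this as their main theorem: it is their only polynomial-time approximation guarantee, and it concerns the algorithm used in their experiments. In this paper we give it a short proof from first principles. We compare the greedy run that ends at time $b$ with the first $b/2$ time units of a competing schedule, and observe that the resulting inequalities telescope.

### Motivations

The standard route to a guarantee of this kind is the histogram argument of Feige, Lovász, & Tetali (2004). One assigns each greedy step a price, namely the amount left unsolved divided by the current rate of progress. One then rewrites the greedy cost as the area of a histogram of prices, halves that histogram in both directions, shifts it, and shows that it fits inside the histogram of optimal solution times.

In the restart problem, costs are capped at a time limit $B$, and the containment can fail. Consider an instance that is solved in one time unit with probability $\epsilon$ and otherwise takes longer than $B$. Every price equals $1/\epsilon$, while the optimal histogram has height at most $B$. The argument therefore needs an additional device when $\epsilon$ is small. Our proof has no prices or histograms, and it never looks at the competing schedule after time $B$.

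### Related Work

The factor 4 comes from min-sum set cover. It is implicit in Bar-Noy *et al.* (1998), and Feige *et al.* (2004) gave the histogram proof. That proof was extended to submodular scheduling by Streeter & Golovin (2008) and to general ordering problems by Happach, Hellerstein, & Lidbetter (2022), and it remains in use (Szyfelbein 2026). Streeter *et al.* (2007) left their proof to a separate online appendix, which we have not seen. Our comparisons are with the other arguments cited here.

Munagala *et al.* (2005) and Bansal *et al.* (2021) analyzed greedy set cover orderings by linear programming duality. As we recall it, the dual solution of Munagala *et al.* already pairs a greedy prefix with optimal prefixes of at most half its cost.

The closest work is that of Al-Thani, Cui, & Nagarajan (2022) on adaptive submodular cover, which refines an approach of Im, Nagarajan, & van der Zwaan (2016). They define a greedy score at every real time and integrate it over every suffix of the time axis. They bound each such integral from above (their Lemma 2.5), bound it from below using the optimal policy at a scaled time (their Lemma 2.6), and combine the bounds in a double integral. Their model assumes that coverage is always completed, and its costs are not capped.

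Inequality (3) below is the usual greedy inequality and corresponds to their Lemma 2.6. Neither it nor the rescaling of time is ours. Our contribution is to apply it just once per run, at half the run's finishing time. A one-line identity then replaces the suffix integrals, their upper bound, and the double integral. The sum can stop after any run, so the cap needs no separate treatment.

## Preliminaries

A Las Vegas algorithm is to be run on instances $x_1,\dots,x_n$. Running times are positive integers, and $p_i(t)$ is the probability that a single run solves $x_i$ within $t$ time units. A *restart schedule* $S$ is a sequence of positive integer thresholds. It performs independent runs with these time limits and halts the moment one succeeds. Write $T_S(x_i)$ for the time this takes on $x_i$, and let

$$U_S(s)=\sum_{i=1}^n \mathbb{P}[T_S(x_i)>s]$$

be the expected number of instances unsolved at time $s$. This function is non-increasing. For a positive integer time limit $B$, the cost of $S$ is

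$$c(S)=\sum_{i=1}^n \mathbb{E}\big[\min\{B,T_S(x_i)\}\big]=\int_0^B U_S(s)\,ds .$$

### The greedy schedule

The greedy schedule $G=\langle t_1,\dots,t_B\rangle$ is built one threshold at a time. Given $t_1,\dots,t_{z-1}$, let

$$r_{i,z}=\prod_{y<z}\big(1-p_i(t_y)\big), \qquad R_z=\sum_{i=1}^n r_{i,z}.$$

Thus $R_z$ is the expected number of instances unsolved when run $z$ begins. The threshold $t_z$ is any $t\in\{1,\dots,B\}$ maximizing $\frac1t\sum_i r_{i,z}\,p_i(t)$. The maximum value equals $(R_z-R_{z+1})/t_z$, so

$$\sum_{i=1}^n r_{i,z}\,p_i(\tau)\;\le\;\tau\,\frac{R_z-R_{z+1}}{t_z}\qquad\text{for all }\tau\in\{1,\dots,B\}. \tag{1}$$

## Analysis of the Greedy Algorithm

### The factor 4

Fix any schedule $S$. We will show that $c(G)\le 4c(S)$.

Let $b_z=t_1+\dots+t_z$, with $b_0=0$, and let $m$ be the first index with $b_m\ge B$. Since $t_m\le B$, we have $b_m<2B$. During run $z$ the function $U_G$ is at most $R_z$, so

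$$c(G)\le\sum_{z=1}^m t_zR_z. \tag{2}$$

For $0\le s\le B$, let $\tau_1,\dots,\tau_k$ be the lengths of the runs that $S$ schedules in its first $\lfloor s\rfloor$ time units, the last possibly cut short. Using $0\le r_{i,z}\le1$, then the union bound, and then (1),

$$
\begin{aligned}
U_S(s)&\ge\sum_i r_{i,z}\,\mathbb{P}[T_S(x_i)>s]\\
&\ge\sum_i r_{i,z}\Big(1-\sum_j p_i(\tau_j)\Big)\;\ge\; R_z-s\,\frac{R_z-R_{z+1}}{t_z}.
\end{aligned}\tag{3}
$$

For $z\le m$, put $s=b_z/2$ and multiply by $2t_z$:

$$2t_z\,U_S(b_z/2)\;\ge\;2t_zR_z-b_z(R_z-R_{z+1})\;=\;t_zR_z+\big(b_zR_{z+1}-b_{z-1}R_z\big). \tag{4}$$

The last term telescopes. The intervals $(b_{z-1}/2,\,b_z/2]$ have lengths $t_z/2$, are disjoint, and lie in $[0,B]$. Since $U_S$ is non-increasing, (4) and (2) give

$$4c(S)\;\ge\;\sum_{z=1}^m 2t_z\,U_S(b_z/2)\;\ge\;\sum_{z=1}^m t_zR_z+b_mR_{m+1}\;\ge\;c(G).$$

This completes the proof of the following theorem.

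**Theorem 1** (Streeter, Golovin, & Smith 2007)**.** *For all run length distributions, every time limit $B$, and every way of breaking ties, the greedy schedule satisfies $c(G)\le4\min_S c(S)$.*

### Geometrically spaced thresholds

Streeter *et al.* also state a guarantee for a faster variant, which for some $\alpha>1$ tries only the thresholds in $Z_\alpha=\{\lfloor\alpha^k\rfloor:k=0,1,2,\dots\}$ that are at most $B$. Replacing $b_z/2$ by $b_z/(2\alpha)$ recovers it, as we verify in Appendix A.

**Theorem 2** (Streeter, Golovin, & Smith 2007)**.** *The greedy schedule restricted to $Z_\alpha\cap[1,B]$ satisfies $c(G)\le4\alpha\min_S c(S)$.*

### A matching lower bound

Tight examples for min-sum set cover do not transfer directly to restarts, because here a longer run is at least as likely to succeed as a shorter one on every instance. One might therefore suspect that our proof gives something away. The next theorem shows that it does not. Its proof, which is independent of the upper bounds, is in Appendix A. We know of no earlier tight example for restarts of a single algorithm.

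**Theorem 3.** *For every $\epsilon>0$ there are a time limit $B$ and a set of instances, each with two possible run lengths, on which the greedy schedule costs at least $4-\epsilon$ times as much as never restarting, however ties are broken.*

## Conclusions

We derived the 4-approximation for greedy restart schedules by comparing each greedy run with one prefix of the competing schedule and adding up the results. The same sum gives the factor $4\alpha$ for geometrically spaced thresholds. Since the factor 4 is tight for the greedy rule, a better worst-case guarantee requires a different algorithm.

## Appendix A: Proofs

**Theorem 2.** *The greedy schedule restricted to $Z_\alpha\cap[1,B]$ satisfies $c(G)\le4\alpha\min_S c(S)$.*

*Proof.* Let $\tau\le B/\alpha$ be a positive integer. Take the least $k\ge0$ with $\alpha^k\ge\tau$, and set $\tau'=\lfloor\alpha^k\rfloor$. Then $\tau\le\tau'\le\alpha\tau\le B$, so $\tau'$ is an allowed threshold and

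$$\sum_i r_{i,z}\,p_i(\tau)\le\sum_i r_{i,z}\,p_i(\tau')\le\alpha\tau\,\frac{R_z-R_{z+1}}{t_z}.$$

Hence (3) holds for $s\le B/\alpha$ with $\alpha s$ in place of $s$ in its final expression. Taking $s=b_z/(2\alpha)$ leaves the right side of (4) unchanged. The intervals $(b_{z-1}/(2\alpha),\,b_z/(2\alpha)]$ have lengths $t_z/(2\alpha)$, and (2) still holds, so

$$4\alpha\,c(S)\ge\sum_{z=1}^m2t_z\,U_S\Big(\frac{b_z}{2\alpha}\Big)\ge\sum_{z=1}^m t_zR_z+b_mR_{m+1}\ge c(G).\qquad\square$$

**Theorem 3.** *For every $\epsilon>0$ there are a time limit $B$ and a set of instances, each with two possible run lengths, on which the greedy schedule costs at least $4-\epsilon$ times as much as never restarting, however ties are broken.*

*Proof.* For integers $M\ge1$ and $N\ge3$, put

$$\gamma=1-\tfrac1N,\qquad q=\tfrac2N,\qquad\delta=\tfrac1M,\qquad K=MN.$$

Then $0<1-q=2\gamma-1<\gamma^2$. For fixed $M$ we have $\gamma^{2K}\to e^{-2M}$ as $N\to\infty$, so we may take $N$ large enough that

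$$2q<\delta\gamma^{2K}. \tag{5}$$

Instances have types $k=0,\dots,K$. A run on type $k$ takes time $a_k=L\gamma^{-k}$ with probability $q$, and time $h_k=(1+\delta)a_k/q$ otherwise. Here $L>0$ is chosen to make all these times integers. By (5) we have $q<\gamma^K$, so

$$a_0<\dots<a_K<h_0<\dots<h_K.$$

Set $B=h_K+\sum_k a_k$. The number of instances of type $k$ is proportional to the rational weight $w_k$, where $w_0=1$ and $w_k=\gamma^{k-1}-\gamma^k$ for $k\ge1$. We count instances by weight, which changes neither greedy choices nor cost ratios. The total weight is less than 2. Since $(1-q)\gamma^{k-1}+w_k=\gamma^k$, induction gives

$$\sum_{j\le k}w_j(1-q)^{k-j}=\gamma^k. \tag{6}$$

We claim that $G$ begins with $a_0,\dots,a_K$. Suppose it has chosen $a_0,\dots,a_{z-1}$, where $0\le z\le K$. Type $j$ is then unsolved with probability $(1-q)^{\max\{z-j,0\}}$. By (6), the unsolved weight of types $0,\dots,k$ is

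$$W_k=\begin{cases}(1-q)^{z-k}\gamma^k&\text{if }k\le z,\\ 2\gamma^z-\gamma^k&\text{if }k\ge z.\end{cases}$$

Thus $\gamma^kW_k\le\gamma^{2z}$, with equality exactly when $k=z$. For $k<z$ this follows from $1-q<\gamma^2$. For $k\ge z$ it follows from $\gamma^kW_k=\gamma^{2z}-(\gamma^z-\gamma^k)^2$.

The threshold $a_k$ solves weight at rate $qW_k/a_k=(q/L)\gamma^kW_k$. Among these thresholds $a_z$ is therefore the unique best, with rate $(q/L)\gamma^{2z}$. The threshold $h_k$ has rate at most

$$\frac{W_k+2q}{h_k}\le\frac qL\cdot\frac{\gamma^{2z}+2q}{1+\delta}<\frac qL\,\gamma^{2z},$$

by (5). Any other threshold either solves nothing or can be shortened to some $a_k$ or $h_k$ without solving less. So the next choice is $a_z$, which proves the claim.

Throughout the run of length $a_z$, the unsolved weight is at least $(1-q)(2\gamma^z-\gamma^K)$. All these runs end by time $B$, and $\sum_{j\ge0}\gamma^j=N$, so

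$$c(G)\ge(1-q)L\sum_{z=0}^K\big(2-\gamma^{K-z}\big)\ge(1-q)LN(2M-1).$$

Never restarting, that is, performing a single run with threshold $B$, costs at most

$$\sum_{k=0}^K w_kh_k=(1+\delta)\,\frac{LN}{2}\Big(1+\frac M\gamma\Big).$$

As $N\to\infty$, the ratio of these two bounds tends to $2M(2M-1)/(M+1)^2$, which exceeds $4-\epsilon$ for large $M$. $\square$
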